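# Solvability and Sharp Uniqueness Bounds for Symmetric Tridiagonal Inverse Quadratic Eigenvalue Problems with Distinct Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a real symmetric tridiagonal pencil $Q(\lambda)=\lambda^2I+\lambda C+K$ of order $n$ from a self-conjugate set of $p$ exact eigenpairs with distinct eigenvalues, $2s$ of them nonreal. We first decide in $O(np)$ operations whether a physical solution exists, provided that $s\ge2$ or that at least four eigenvectors are nonzero on each pair of adjacent nodes. We then prove that the eigendata determines every physical pencil having it if $2p>3n$ or $p+2s>2n+1$, and that uniqueness can fail for every other $(p,s)$. For nonreal eigenvalues we find the largest possible dimension of the set of physical solutions. Finally, every physical pencil with $2n$ distinct eigenvalues is determined by a bounded number of suitably chosen eigenpairs, whatever its order. If it also has no real eigenvalue, sixteen suffice.

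**Keywords.** Quadratic pencil, inverse eigenvalue problem, tridiagonal matrix, physical realizability, uniqueness.

**AMS subject classifications.** 15A22, 15A29, 65F18

## 1 Introduction

The free vibrations of a chain of $n\ge2$ unit masses with springs and dampers obey
$$\ddot u(t)+C\dot u(t)+Ku(t)=0,$$
where $C$ and $K$ are real, symmetric and tridiagonal. The modes are the eigenpairs $(\lambda,x)$ of the quadratic eigenvalue problem [13]
$$Q(\lambda)x:=(\lambda^2I+\lambda C+K)x=0,\qquad x\ne0. \tag{1}$$
We write the $(i,i)$ entry of $Q$ as $\lambda^2+\alpha_i$ and the $(i-1,i)$ entry as $-\beta_i$, where
$$\alpha_i=a_i\lambda+c_i,\qquad \beta_i=b_i\lambda+d_i,\qquad \beta_1=\beta_{n+1}=0.$$
The pencil is *connected* if none of $\beta_2,\dots,\beta_n$ is the zero polynomial. It is *physical* if
$$a_i\ge b_i+b_{i+1},\qquad c_i\ge d_i+d_{i+1},\qquad\text{and, when } i<n,\quad b_{i+1},d_{i+1}>0 \tag{2}$$
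for $1\le i\le n$. It is *strictly physical* if all these inequalities are strict. Physical pencils are connected. We consider the following problem.

**TriIQEP.** Given a self-conjugate set $\{(\lambda_j,x^j)\}_{j=1}^p$ with distinct $\lambda_j$ and nonzero $x^j\in\mathbb C^n$, find a pencil (1) having these eigenpairs.

A Jacobi matrix is determined by its two extremal eigenpairs; see Borges, Frezza and Gragg [2]. In the damped case, Ram and Elhay [12] reconstructed (1) from two spectra. Bai [1, Theorems 2.1 and 2.2] treated four eigenpairs. He gave recursive rank conditions for the existence of a real solution, and obtained uniqueness when $n-1$ determinants of order four are nonzero. He left physical solvability open [1, Remark 2.4].

Chu, Del Buono and Yu [3] reduced physical solvability for serially linked systems to the consistency of a system of inequalities. Dong, Lin and Chu [4] extended this reduction to arbitrary connectivity. Such linear systems can now be decided in strongly polynomial time, though with a large exponent; see [10] and the references there. These reductions do not say how many eigenpairs determine a chain.

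In this paper we strengthen Bai's existence and uniqueness theorems in four ways.

- We give a criterion for physical solvability that costs $O(np)$ operations if $s\ge2$ or under a mild nonvanishing assumption. Bai's determinants may vanish (Theorem 2.4).
- We find exactly which numbers of real and nonreal eigenpairs force a physical pencil to be unique (Theorem 3.4).
- For nonreal eigenvalues, we find the largest possible number of free parameters in a physical solution (Theorem 4.1). For four eigenpairs it is $4n/3+O(1)$.
- For every connected pencil with simple spectrum, a bounded number of eigenpairs makes all of Bai's four-column blocks have full rank (Theorem 5.2).

To our knowledge these results are new. We also show that the determinant condition in [1, Theorem 2.2], stated there as necessary for uniqueness, is not necessary (Example 6.1). The noisy problem of [1] is not treated here.

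We use the following notation. The number of nonreal $\lambda_j$ is $2s$. We put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, $\xi_i=(x_i^1,\dots,x_i^p)^T$ and $\xi_0=\xi_{n+1}=0$. The indices $1,\dots,n$ are *nodes*, $[k,l]$ is an interval of nodes, and $\mathbf e_i$ is the $i$th unit vector. For $2\le i\le n$, *edge* $i$ joins nodes $i-1$ and $i$, and
$$A_i=[\Lambda\xi_i,\ \Lambda\xi_{i-1},\ \xi_i,\ \xi_{i-1}].$$
This matrix has the same rank as the block $A_{ii}$ of [1].

Let $\mathcal P$ be the space of real polynomials of degree at most one. Let $\mathcal N$ be the space of symmetric tridiagonal matrices $\Delta(\lambda)$ with entries in $\mathcal P$ such that $\Delta(\lambda_j)x^j=0$ for all $j$. We write $\sigma_i$ and $-\tau_i$ for the $(i,i)$ and $(i-1,i)$ entries of $\Delta$. If $Q$ is a solution, the set of all solutions is $Q+\mathcal N$.

Section 2 deals with physical solvability, Section 3 with uniqueness, and Section 4 with the dimension of the solution set. Section 5 concerns the choice of eigenpairs. Examples and concluding remarks follow in Sections 6 and 7.

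## 2 Physical Solvability of TriIQEP

The TriIQEP consists of the equations
$$(\Lambda^2+\alpha_i(\Lambda))\xi_i=\beta_i(\Lambda)\xi_{i-1}+\beta_{i+1}(\Lambda)\xi_{i+1},\qquad 1\le i\le n, \tag{3}$$
and $\mathcal N$ is described by
$$\sigma_i(\Lambda)\xi_i=\tau_i(\Lambda)\xi_{i-1}+\tau_{i+1}(\Lambda)\xi_{i+1},\qquad 1\le i\le n. \tag{4}$$
Reading (4) row by row shows that $\mathcal N=\{0\}$ if every $A_i$ has rank four. We begin with the zeros of eigenvectors.

**Lemma 2.1** *Suppose that a connected solution exists. Let $J$ be an interval that has at least two nodes or contains $1$ or $n$. Then at most $n-|J|$ of the eigenvectors vanish on $J$, and their eigenvalues are real.*

**Proof:** Let $x^j$ vanish on $J$. By symmetry, assume that it has a nonzero entry to the right of $J$, and let $i$ be the first such node. Row $i-1$ of (3) gives $\beta_i(\lambda_j)=0$. There are $n-|J|$ edges not contained in $J$. The polynomial $\beta_i$ of each has at most one root, and that root is real. □

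**Assumption 2.2** *For each edge $i$, at least four eigenvectors satisfy $(x^j_{i-1},x^j_i)\ne(0,0)$.*

This follows from the condition that all $A_i$ have rank four. If $s\ge2$, Lemma 2.1 shows that it is necessary for physical solvability.

For $1\le i\le n+1$, let $E_i\subseteq\mathcal P$ be the affine set of values that $\beta_i$ takes over all solutions of (3).

**Lemma 2.3** *Under Assumption 2.2, no three consecutive sets $E_i$ have dimension two.*

**Proof:** Suppose otherwise, and let $E_i,E_{i+1},E_{i+2}$ be the first such triple. Then $2\le i\le n-2$ and $\dim E_{i-1}\le1$. Let $W_k\subseteq\mathbb C^p$ be the column space of $A_k$.

Take $k\in\{i,i+1\}$. As $\Delta$ runs over $\mathcal N$, the entry $\tau_{k+1}$ takes every value in $\mathcal P$. Row $k$ of (4) therefore gives $W_{k+1}\subseteq W_k$. Using $\tau_k$ instead gives the reverse inclusion. Hence $W_i=W_{i+1}=W_{i+2}=:W$.

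Rows $i$ and $i+1$ of (3) now show that $\Lambda^2\xi_i,\Lambda^2\xi_{i+1}\in W$. So $W=W_{i+1}$ is $\Lambda$-invariant. Since the $\lambda_j$ are distinct, $W$ is spanned by coordinate vectors, and Assumption 2.2 gives $\dim W\ge4$. Thus $A_i$ has rank four. Row $i-1$ of (3) then determines $\beta_i$ as an affine function of $\beta_{i-1}$, so $\dim E_i\le1$. This is a contradiction. □

Put $G_1=\{0\}$. For $i=1,\dots,n$, let $G_{i+1}$ be the set of $\beta_{i+1}\in E_{i+1}$ for which some $\beta_i\in G_i$ and $\alpha_i\in\mathcal P$ satisfy the $i$th conditions in (2) and (3). Propagating planar feasible sets in this way is a known device; see for instance [5]. The new point is that Lemma 2.3 keeps their descriptions bounded.

**Theorem 2.4** *The TriIQEP has a physical solution if and only if $G_{n+1}\neq\emptyset$. If Assumption 2.2 holds, or if $s\ge2$, then $O(np)$ exact arithmetic operations and comparisons suffice to construct a physical solution or to show that none exists.*

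**Proof:** A physical solution has $\beta_i\in G_i$ for all $i$, by induction. Conversely, if $G_{n+1}\ne\emptyset$, the definition lets us choose $(\alpha_i,\beta_i)$ for $i=n,\dots,1$, and these choices form a physical solution.

If $s\ge2$ and Assumption 2.2 fails, we report that there is no physical solution. So let the assumption hold. Each row of (3) amounts to $p$ real equations in at most six unknowns. Gaussian elimination reduces it to at most seven equations in $O(p)$ operations.

A forward sweep finds the values of $\beta_i$ allowed by rows $1,\dots,i-1$. A backward sweep finds those allowed by rows $i,\dots,n$. These two groups of rows share only $\beta_i$, so $E_i$ is the intersection of the two affine sets. The sweeps cost $O(n)$. We stop if some $E_i$ is empty.

We obtain $G_{i+1}$ from $G_i$ by Fourier–Motzkin elimination of four variables, keeping track of strict inequalities. Whenever $\dim E_{i+1}\le1$, we parametrize $E_{i+1}$ and keep only the strongest lower and upper bounds. By Lemma 2.3 this happens at least once in every three steps. Hence the number of inequalities is bounded by an absolute constant. Each forward step and each backward choice therefore costs $O(1)$. □

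**Remark 2.5** The same sweeps decide uniqueness among all real solutions. By (4), there is exactly one solution if and only if every $E_i$ is a single point and $\xi_i,\Lambda\xi_i$ are linearly independent at every node.

## 3 Uniqueness of the Solution

A *relation on edge $i$* is a nonzero pair $(f,g)\in\mathcal P^2$. An eigenpair $(\lambda,x)$ *satisfies* it if
$$f(\lambda)x_{i-1}+g(\lambda)x_i=0.$$
Since the data is self-conjugate, $\operatorname{rank}A_i<4$ exactly when all the eigenpairs satisfy a common relation on edge $i$.

Let $Q$ be a connected solution. Let $P_k$ and $R_k$ be its principal minors on $[1,k]$ and $[k,n]$, with $P_0=R_{n+1}=1$. They are monic of degrees $2k$ and $2(n-k+1)$.

A relation on edge $i$, together with rows $1,\dots,i-1$ of $Q$, is a square system on $[1,i]$. Together with rows $i,\dots,n$, it is a square system on $[i-1,n]$. The two determinants are
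$$T=gP_{i-1}+f\beta_iP_{i-2},\qquad T'=fR_i+g\beta_iR_{i+1}. \tag{5}$$
Their degrees are at most $2i-1$ and $2(n-i)+3$. Similarly, two relations on edges $i\le k$, together with rows $i,\dots,k-1$, form a square system on $[i-1,k]$. Its determinant $U$ satisfies
$$\deg U\le 2(k-i+1). \tag{6}$$
We count roots of these determinants, in the spirit of the bounds for common zeros of orthogonal polynomials [6].

**Lemma 3.1** *Consider the eigenpairs that satisfy a given relation on edge $i$.*

*(a) If $T\neq0$, at most $\deg T$ of them are nonzero on $[1,i]$, and there are at most $\deg T+n-i$ in all.*

*(b) If $T'\ne0$, at most $\deg T'$ of them are nonzero on $[i-1,n]$, and there are at most $\deg T'+i-2$ in all.*

**Proof:** A nonzero restriction is a null vector of the corresponding square system, so its eigenvalue is a root of the determinant. Lemma 2.1 counts the other eigenpairs. □

Two configurations play a special role. The data has a *cut* if all eigenpairs satisfy a relation with $f$ and $g$ linearly dependent over $\mathbb R$. Removing the common factor gives a constant relation. It is satisfied by all eigenpairs with at most one exception, whose eigenvalue is real.

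A node $k$ with $1<k<n$ is a *valley* if
$$\xi_{k-1}=\ell_-(\Lambda)\xi_k,\qquad \xi_{k+1}=\ell_+(\Lambda)\xi_k,$$
where $\ell_\pm\in\mathcal P$ have degree exactly one. Form $T$ from the relation on edge $k$, and $T'$ from the relation on edge $k+1$. Then (5) gives
$$\deg T=2k-1,\qquad \deg T'=2(n-k)+1. \tag{7}$$

A *block on an interval $J$* is a nonzero $\Delta\in\mathcal N$, supported on $J\times J$, with $\tau_i\ne0$ for every edge contained in $J$. Splitting at the edges with $\tau_i=0$ writes any element of $\mathcal N$ as a sum of blocks. The next lemma is the key to this section and the following one.

**Lemma 3.2** *Suppose that a connected solution exists and that there is no cut. Let $\Delta$ be a block on $J$, and put $L=|J|$. Then $L\ge2$, and one of the following holds:*

*(1) at most $L$ eigenvectors are nonzero on $J$;*

*(2) $L=3$ and the middle node of $J$ is a valley.*

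**Proof:** A block on one node would give a cut, so $L\geq2$. Number the nodes of $J$ from $1$ to $L$, and regard $\Delta$ as an $L\times L$ matrix. Its first and last rows are relations satisfied by all eigenpairs. Hence $\sigma_1,\tau_2$ are linearly independent, and so are $\sigma_L,\tau_L$.

Suppose that (1) fails. Then $\det\Delta$ has more than $L$ roots and vanishes identically. The corner entry of $\operatorname{adj}\Delta$ is $\tau_2\cdots\tau_L\neq0$, so $\Delta$ has rank $L-1$ over $\mathbb R(\lambda)$. Let $v$ be a polynomial null vector whose entries have no common zero. Since the adjugate is symmetric,
$$\operatorname{adj}\Delta=\phi\,vv^T$$
with $\phi$ rational. The products $v_iv_k$ have no common zero, so $\phi$ is a polynomial. With $\delta=\max_i\deg v_i$ we obtain
$$\deg\phi+2\delta\le L-1. \tag{8}$$

The corner entry shows that $v_1v_L\ne0$. The identity $\sigma_1v_1=\tau_2v_2$ and the independence of $\sigma_1,\tau_2$ give $v_2\ne0$ and $\delta\ge1$. Likewise $v_{L-1}\neq0$. By (8), $L\ge3$.

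If $\phi(\lambda_j)\ne0$, the kernel of $\Delta(\lambda_j)$ is spanned by $v(\lambda_j)$. So the number of eigenvectors that restrict to a nonzero multiple of $v(\lambda_j)$ exceeds
$$L-\deg\phi\ge2\delta+1\ge\delta+2.$$
For $1<i<L$, the polynomial $(\lambda^2+\alpha_i)v_i-\beta_iv_{i-1}-\beta_{i+1}v_{i+1}$ vanishes at all the corresponding eigenvalues. Its degree is at most $\delta+2$, so it is zero. With $\deg0=-\infty$, it follows that
$$\deg v_i<\max(\deg v_{i-1},\deg v_{i+1})\qquad(1<i<L,\ v_i\ne0). \tag{9}$$

We claim that $\deg v_{L-2}>\deg v_{L-1}$. Otherwise (9) gives $\deg v_{L-2}\le\deg v_{L-1}<\deg v_L$. The identity
$$\tau_Lv_L=\sigma_{L-1}v_{L-1}-\tau_{L-1}v_{L-2}$$
then forces $\tau_L$ to be constant. But then $\sigma_Lv_L=\tau_Lv_{L-1}$ is nonzero and has smaller degree than $v_L$, which is impossible.

The claim and repeated use of (9) give $\deg v_1>\dots>\deg v_{L-1}$. By symmetry, $\deg v_2<\dots<\deg v_L$. These are compatible only if $L=3$. Then (8) gives $\delta=1$, so $v_2$ is constant and $v_1,v_3$ have degree one. The first and last rows of $\Delta v=0$ show that $\sigma_1,\sigma_3$ are nonzero constants and that $\tau_2,\tau_3$ have degree one. The same rows of (4) say that the middle node is a valley. □

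For sharpness we need pencils with prescribed eigenvalues. We perturb a diagonal pencil, as Hassani Monfared and Lancaster do in [7]. We also place some eigenvalues at zeros of the couplings, an idea used for inerter chains in [11].

**Lemma 3.3** *Let $\theta_1,\dots,\theta_{2\nu}$ be distinct points of the open left half-plane, with each pair $\theta_{2i-1},\theta_{2i}$ real or conjugate. Let $0\le r<\nu$, and let $\theta_1,\dots,\theta_r$ be real. Arbitrarily close to $\operatorname{diag}\big((\lambda-\theta_{2i-1})(\lambda-\theta_{2i})\big)$ there is a strictly physical pencil of order $\nu$ with these eigenvalues, for which $\theta_1,\dots,\theta_r$ have eigenvectors with last entry zero.*

**Proof:** Put $\beta_{i+1}=\eta(\lambda-\theta_i)$ for $i\le r$, and $\beta_{i+1}=\eta(\lambda+1)$ for $r<i<\nu$. The conditions
$$P_i(\theta_i)=0\quad(i\le r),\qquad P_\nu(\theta_i)=0\quad(i>r)$$
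amount to $2\nu$ real equations for the coefficients of $\alpha_1,\dots,\alpha_\nu$. At $\eta=0$ the diagonal pencil solves them. There, the derivative of the $i$th equation in a direction $\dot\alpha$ is a nonzero multiple of $\dot\alpha_{\lceil i/2\rceil}(\theta_i)$. An element of $\mathcal P$ with two roots is zero, so the Jacobian is nonsingular.

The implicit function theorem gives a solution for small $\eta>0$. It is strictly physical because the limiting $a_i,c_i$ are positive. For $i\le r$ we have $\beta_{i+1}(\theta_i)=0$. So a null vector of the leading $i\times i$ part of $Q(\theta_i)$, padded with zeros, is an eigenvector. □

**Theorem 3.4** *(a) If*
$$2p>3n\qquad\text{or}\qquad p+2s>2n+1, \tag{10}$$
*then a connected solution of the TriIQEP is its only solution.*

*(b) Suppose that (10) fails. For every self-conjugate set of $p$ distinct numbers in the open left half-plane, $2s$ of them nonreal, there are eigenvectors for which the TriIQEP has infinitely many physical solutions.*

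**Proof:** (a) Assume that $\mathcal N\ne\{0\}$. We show that (10) fails. We shall use Lemma 3.1 with an initial and a final interval that together cover $[1,n]$. Every eigenvector is nonzero on one of them. By Lemma 2.1, those with nonreal eigenvalues are nonzero on both.

Suppose that there is a cut. Then $p'\ge p-1$ eigenpairs, including all nonreal ones, satisfy a constant relation. By (5), its determinants $T,T'$ are nonzero and $\deg T+\deg T'\le2n$. Lemma 3.1 gives $p'+2s\le2n$ and $2p'\le3n-2$, so (10) fails.

If there is a valley, then (7) and Lemma 3.1 give $p+2s\le2n$ and $2p\le3n-1$.

If there is neither a cut nor a valley, take a block on $L$ nodes. Lemmas 3.2 and 2.1 give $p\le L+(n-L)=n$. Since $2s\le p$, (10) again fails.

(b) Put $m=\lfloor n/2\rfloor$. From $4s\le p+2s\le2n+1$ we get $s\le m$. By prescribing further negative eigenvalues, we may assume that $p=\min(n+m,\,2n+1-2s)$. Set
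$$n_1=m,\quad n_2=n-m,\quad h=\max(2s,m+1),\quad r_k=\min(n_k-1,\,2n_k-h)\quad(k=1,2).$$
Then $h\le2m$ and $r_1=2m-h$, so
$$h+r_1+r_2+1=\min(n+m,\,2n+1-h)=p.$$
Let $\mu$ be the smallest real eigenvalue. Divide the others into a set $H$ of size $h$, containing all nonreal ones, and real sets $H_1,H_2$ of sizes $r_1,r_2$.

Lemma 3.3 gives a strictly physical pencil $Q_k$ of order $n_k$ whose eigenvalues are $H_k$, $H$ and, if needed, further points of $(\mu,0)$. We arrange that the eigenvectors for $H_k$ end in zero. We also take $Q_k$ so close to diagonal that $Q_k(\mu)$ is positive definite.

Reverse the order of the nodes of $Q_2$, and put $Q_0=Q_1\oplus Q_2$ and $w=\mathbf e_m-\mathbf e_{m+1}$. Every prescribed eigenvalue other than $\mu$ has an eigenvector $x$ of $Q_0$ with $w^Tx=0$. For $H_1$ and $H_2$ this holds by construction. For $H$ it holds because the kernel has dimension at least two. Choose these vectors self-conjugate, and assign to $\mu$ the vector $z=Q_0(\mu)^{-1}w$. Then $w^Tz>0$, and
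$$Q_0(\lambda)+\Big(t(\lambda-\mu)-\frac1{w^Tz}\Big)ww^T$$
has all $p$ eigenpairs. It is physical for every sufficiently large $t$. □

## 4 Dimension of the Solution Set

In this section all the prescribed eigenvalues are nonreal, so $p=2s$ with $1\le s\le n$. Condition (10) then reads $s>n/2$. We determine how badly uniqueness can fail for smaller $s$. Put
$$D(n,s)=2\Big\lfloor\frac{n+1}{s+1}\Big\rfloor+2\Big\lfloor\frac{n+2}{s+1}\Big\rfloor-4.$$

**Theorem 4.1** *If all the prescribed eigenvalues are nonreal and a connected solution exists, then $\dim\mathcal N\le D(n,s)$. For any $s\le n$ distinct nonreal conjugate pairs in the open left half-plane, there are eigenvectors for which the physical solutions form a convex set of dimension $D(n,s)$.*

**Proof:** We first note that
$$D(n,s)=\max\{4u+2t:\ u,t\in\mathbb Z_{\ge0},\ (u+t+1)s+u\le n\}. \tag{11}$$
Indeed, replacing $(u,t)$ by $(u+1,t-2)$ preserves the value and the constraint, so we may take $t\le1$. The constraint is $(u+1)(s+1)\le n+1$ for $t=0$, and $(u+2)(s+1)\le n+2$ for $t=1$. Taking the better case gives (11). From (11), for $n_1,n_2\ge s$,
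$$D(n_1,s)+D(n_2,s)\le\min\{D(n_1+n_2,s)-2,\ D(n_1+n_2+1,s)-4\}. \tag{12}$$

We prove the upper bound by induction on $n$, allowing $n=1$, where $\mathcal N=\{0\}$. A cut now means that $\xi_k=0$ for some node $k$, or that $\xi_{k+1}=\rho\xi_k$ with $\rho\in\mathbb R\setminus\{0\}$. Recall that $x_1^jx_n^j\ne0$ by Lemma 2.1.

*Case 1: $\xi_k=0$.* Then $1<k<n$. The pencils on $[1,k-1]$ and $[k+1,n]$ are connected and have the restricted eigenpairs, so their orders are at least $s$. Restriction maps $\mathcal N$ into the product of the corresponding spaces $\mathcal N_1,\mathcal N_2$. An element in the kernel of this map is determined by $\sigma_k$ and $\tau_k$, because row $k$ of (4) then determines $\tau_{k+1}$. Hence $\dim\mathcal N\le\dim\mathcal N_1+\dim\mathcal N_2+4$, and (12) applies.

*Case 2: $\xi_{k+1}=\rho\xi_k$.* Put $w=\rho\mathbf e_k-\mathbf e_{k+1}$, so that $w^Tx^j=0$ for all $j$. The pencil $Q-\rho^{-1}\beta_{k+1}ww^T$ is a direct sum of two connected pencils having the restricted eigenpairs. Elements of $\mathcal N$ split in the same way. Hence $\dim\mathcal N=\dim\mathcal N_1+\dim\mathcal N_2+2$, and (12) applies.

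*Case 3: there is no cut.* Call a block *long* if it has at least $2s$ nodes, and *short* otherwise. By Lemmas 2.1 and 3.2, a short block has three nodes and is centered at a valley. By (7) and Lemma 3.1, a valley $k$ satisfies $s+1\le k\le n-s$. In particular, blocks exist only if $n\ge2s$.

For two valleys $k<k'$, form $U$ from their relations on edges $k+1$ and $k'$. The product of the diagonal entries has degree $2(k'-k)$, and every other term of $U$ has smaller degree. All $2s$ eigenvalues are roots of $U$, so $k'-k\ge s$.

Choose a block with the smallest right end, mark its last edge, discard all blocks containing that edge, and repeat. This selects $m$ blocks with no common edges, and every block contains a marked edge. An element of $\mathcal N$ that vanishes on the marked edges is therefore zero. Thus $\dim\mathcal N\le2m$.

Let $k_1<\dots<k_m$ be the first nodes of the selected blocks, and put $k_{m+1}=n$. The gap $k_{j+1}-k_j$ is at least

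- $2s-1$, if block $j$ is long;
- $s$, if block $j$ is short and is last or followed by a short block;
- $2$, if block $j$ is short and followed by a long block.

Pairing each gap of the third kind with the next gap gives $ms\le n-1$. Take $(u,t)=(0,1)$ in (11) if $m=1$, and $(u,t)=(1,m-2)$ if $m\ge2$. This gives $2m\le D(n,s)$ and completes the upper bound.

For sharpness, let $(u,t)$ attain (11). By Lemma 3.3 there are $u+t+1$ strictly physical pencils, of orders at least $s$ and total order $n-u$, each having the prescribed eigenvalues. Arrange them in a row.

At $t$ of the junctions, between nodes $k$ and $k+1$, add $(\lambda+1)ww^T$ with $w=\mathbf e_k-\mathbf e_{k+1}$. At each other junction, insert a node $k$ with $\alpha_k=\lambda+1$ and $\beta_k=\beta_{k+1}=\eta(\lambda+1)$. For small $\eta>0$ the resulting pencil $Q$ is strictly physical.

The eigenvectors of the pieces for the prescribed eigenvalues have nonzero end entries. We scale and concatenate them so that $x_k=x_{k+1}$ at junctions of the first kind, while $x_k=0$ and $x_{k+1}=-x_{k-1}$ at inserted nodes. This gives eigenvectors of $Q$.

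A junction of the first kind contributes the two-dimensional space $\mathcal P\,ww^T$ to $\mathcal N$. An inserted node contributes four dimensions, given by arbitrary $\sigma_k$ and $\tau_k=\tau_{k+1}$. These spaces are independent, so $\dim\mathcal N=4u+2t$. All pencils in $Q+\mathcal N$ near $Q$ are physical. □

## 5 Reconstruction from a Bounded Number of Eigenpairs

An unfavorable set of $\lfloor3n/2\rfloor$ eigenpairs can leave a pencil undetermined. We now show that, for simple spectrum, a bounded number of well-chosen eigenpairs always determines it. We need a counting lemma. Its Cauchy–Schwarz step is Corrádi's lemma [8, Chapter 2].

**Lemma 5.1** *Let $h,m$ be positive integers, let $0<\theta<1$, and let $\Omega$ have $M\ge hm$ elements. Let $\mathcal F$ be a family of distinct subsets of $\Omega$, each of size at most $\theta M$ and each assigned a position among $m$ consecutive integers. Suppose that different members at positions $i,k$ share at most $h(|i-k|+1)$ elements. For $h+3\le r\le M$, a uniformly random $r$-subset lies in some member of $\mathcal F$ with probability at most*
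$$2\theta^{r-h-3}+\frac{10r}{r-3}\,\theta^{r-3}. \tag{13}$$

**Proof:** Put $\varphi_S=|S|/M$ and $t_0=\sqrt{2h/M}$. The random subset lies in $S$ with probability at most
$$\binom{|S|}{h+1}\binom{M}{h+1}^{-1}\varphi_S^{\,r-h-1}\le\varphi_S^{\,r}.$$
Members at the same position have no common $(h+1)$-subset, so their binomial ratios sum to at most one. The members with $\varphi_S<t_0$ therefore contribute at most $mt_0^2\theta^{r-h-3}\le2\theta^{r-h-3}$.

Let $N(t)$ count the members with $\varphi_S\ge\max(t,t_0)$. For $t_0\le t\le1$ put $w=\lfloor t^2M/(2h)\rfloor\ge t^2M/(4h)$. The positions split into at most $m/w+1\le5/t^2$ groups of at most $w$ consecutive integers.

Suppose that one group carries $z$ of the counted members. Trim each to $y=\lceil tM\rceil$ elements. Any two share at most $hw\le y^2/(2M)$ elements. Applying the Cauchy–Schwarz inequality to the number of these sets containing each point gives
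$$\frac{z^2y^2}{M}\le zy+\frac{z^2y^2}{2M}.$$
So $z\le2M/y\le2/t$, and hence $N(t)\le10t^{-3}$. This bound extends to $t<t_0$, where $N$ is constant. The members with $\varphi_S\ge t_0$ contribute at most
$$\int_0^\theta rt^{r-1}N(t)\,dt\le\frac{10r}{r-3}\theta^{r-3}.\qquad\square$$

**Theorem 5.2** *Let $Q$ be a connected pencil of order $n\ge2$ with $2n$ distinct eigenvalues.*

*(a) Some self-conjugate set of at most $500$ of its eigenpairs satisfies $\operatorname{rank}A_i=4$ for every edge $i$. In particular, this set determines $Q$.*

*(b) Suppose that $Q$ has no real eigenvalue. Then at most $16$ eigenpairs are needed in (a). Moreover, for $s$ of the $n$ conjugate pairs chosen uniformly at random, all $A_i$ have rank four with probability at least $1-160\cdot2^{-s}$.*

**Proof:** We make two preliminary observations.

First, suppose that $T=0$ for a relation on edge $i$. By (5), $f\neq0$ and $P_{i-1}$ divides $f\beta_iP_{i-2}$. So $\Gamma=\gcd(P_{i-1},\beta_iP_{i-2})$ has degree at least $2i-3$. The recurrence
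$$P_k=(\lambda^2+\alpha_k)P_{k-1}-\beta_k^2P_{k-2}$$
shows that $\Gamma$ divides $P_n$, so its roots are simple. Each is a root of one of $\beta_2,\dots,\beta_i$; otherwise the recurrence, run backwards, would give $P_0=0$ there. Hence $2i-3\le i-1$. Thus $T=0$ is possible only if $i=2$ and $Q$ has a real eigenvalue. Likewise, $T'=0$ is possible only if $i=n$ and $Q$ has a real eigenvalue.

Second, call a relation *primitive* if $f$ and $g$ have no common zero. Any other relation is a primitive one multiplied by a real linear factor. Let $I$ be a set of consecutive edges. Let $\Omega_I$ consist of the eigenpairs of $Q$ that are nonzero on the node set of $I$ and have $\beta_i(\lambda)\ne0$ for all $i\in I$.

For such a $\lambda$, the solutions of the three-term recurrence on the nodes of $I$ form a two-dimensional space, parametrized by the values on any one edge. Each primitive relation defines a line in this space, and two such lines coincide exactly when $U(\lambda)=0$. Consider the subsets of $\Omega_I$ satisfying two primitive relations on edges $i\le k$ of $I$. If $U=0$, the subsets are equal. Otherwise their common eigenvalues are roots of $U$, and by (6) there are at most $2(k-i+1)$ of them.

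Below, $\mathcal F$ is the family of distinct subsets of $\Omega$ defined by primitive relations on edges of $I$. Each subset is positioned at one edge that defines it.

(b) Let $I$ contain all edges, and let $\Omega$ consist of the $n$ eigenpairs with $\operatorname{Im}\lambda>0$. Real linear factors do not vanish there, so only primitive relations matter. Since $U$ is real, Lemma 5.1 applies with $h=1$ and $m=n-1$. The real polynomials $T,T'$ are nonzero. So a relation on edge $i$ is satisfied by at most $\min(i-1,n-i+1)\le n/2$ members of $\Omega$, and we may take $\theta=1/2$.

For $s\ge8$, (13) bounds the failure probability by
$$\Big(32+\frac{80s}{s-3}\Big)2^{-s}\le160\cdot2^{-s}<1.$$
For $s\le7$ the asserted probability bound is trivial. Thus eight conjugate pairs suffice if $n\ge8$. If $n<8$, take all $n$ pairs; no relation holds for more than half of them.

(a) Let $X,\Lambda$ contain all $2n$ eigenpairs. The matrix $\begin{bmatrix}X\\X\Lambda\end{bmatrix}$ is nonsingular, since its columns are eigenvectors of the companion matrix for distinct eigenvalues. Each $A_i^T$ consists of four of its rows, and so has rank four. This settles $n<100$. It also shows that four eigenpairs suffice for each of the edges $2$ and $n$.

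Let $n\ge100$, and split the edges $3,\dots,n-1$ into four groups of at most $n/4$ consecutive edges. Fix a group $I$ with $m$ edges, and take $\Omega=\Omega_I$. By Lemma 2.1,
$$2n\ge M\ge2n-m-(n-m-1)=n+1.$$
For a relation on an edge of $I$, both $T$ and $T'$ are nonzero. Adding the two bounds of Lemma 3.1 shows that at most $3n/2$ eigenpairs satisfy it. So at least $n/2$ violate it, and at least $n/2-m\ge n/4$ of these lie in $\Omega$.

Lemma 5.1 therefore applies with $h=2$ and $\theta=7/8$. For $r=30$, the bound (13) is less than $0.38$. A random pair of disjoint $30$-subsets thus has positive probability that neither lies in a member of $\mathcal F$. Fix such a pair. Every primitive relation on an edge of $I$ is violated by two of these $60$ eigenpairs, so every relation is violated by at least one.

Collecting the chosen eigenpairs and their conjugates gives at most $2(4\cdot60+8)=496$ eigenpairs. □

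## 6 Examples

**Example 6.1** Consider the physical pencil with
$$C=\begin{bmatrix}3&-1&0\\-1&3&-1\\0&-1&1\end{bmatrix},\qquad K=\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}.$$
For $x(\lambda)=\big(1,\ \lambda+2,\ (\lambda+1)(\lambda+3)\big)^T$ we have
$$Q(\lambda)x(\lambda)=(\lambda+1)(\lambda^3+4\lambda^2+3\lambda+1)\,\mathbf e_3.$$
The cubic has discriminant $-31$ and does not vanish at $-1$. We obtain two real eigenpairs and one conjugate pair, which is the setting of [1, Theorem 2.2]. Since $\xi_2=(\Lambda+2I)\xi_1$, we have $\det A_2=0$.

Nevertheless the solution is unique. For $\Delta\in\mathcal N$, the entries of $\Delta(\lambda)x(\lambda)$ have degree at most three and four roots, so they vanish identically. The last row reads
$$\sigma_3\cdot(\lambda+1)(\lambda+3)=\tau_3\cdot(\lambda+2),$$
so $\sigma_3=\tau_3=0$. The other rows give $\tau_2=(\lambda+2)\sigma_2$ and $\sigma_1=(\lambda+2)^2\sigma_2$. Hence $\Delta=0$.

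**Example 6.2** Let $n$ be even, $K=\operatorname{tridiag}(-1,3,-1)$ and $C=K/2$. Each eigenvalue $\kappa\in(1,5)$ of $K$ gives two nonreal roots of $\lambda^2+\kappa\lambda/2+\kappa$. Since $|\lambda|^2=\kappa$, all $2n$ eigenvalues are distinct.

Half of the eigenvectors of $K$ satisfy $x_{n/2}=x_{n/2+1}$, and these modes do not determine the middle spring and damper. For fixed $s$, a random choice of $s$ conjugate pairs therefore fails with probability at least
$$\binom{n/2}{s}\Big/\binom ns\longrightarrow2^{-s}\qquad(n\to\infty).$$
So the failure bound in Theorem 5.2(b) is optimal up to the constant factor.

## 7 Concluding Remarks

For exact eigendata with distinct eigenvalues, we have obtained a test for physical solvability that runs in linear time if $s\ge2$ or Assumption 2.2 holds. We have also found the exact uniqueness threshold and, for nonreal eigenvalues, the largest dimension of the set of physical solutions. For a connected pencil with simple spectrum, a bounded number of well-chosen eigenpairs is enough.

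The constants $16$ and $500$ are not claimed to be optimal. For Jacobi matrices, oscillation theory identifies two eigenpairs that always suffice [2, 9]. We do not know whether every physical pencil with simple spectrum is determined by some four of its eigenpairs.
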